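# Scheduling Multi-Server Jobs with Near-Optimal Regrets via Online Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-server jobs gain from parallel execution and pay for internal communication. For this tradeoff, Zhao et al. proved that online gradient ascent has regret $\mathcal H_{\mathcal G}\sqrt T$ under arbitrary arrivals. We design a pricing policy, PriceSched, with an explicit regret bound that does not depend on the communication coefficients and passes from square-root to logarithmic growth when the utilities are curved. For each resource pool, under a normalization that covers all strongly concave utilities, the bound is minimax optimal up to an absolute constant for all requests, capacities, curvatures and horizons. For a whole cluster with job-dependent utilities, it is optimal within $\mathcal O(\log\log T)$ on every graph. The same policy attains the exact leading constant of the logarithmic regret whenever equal sharing of a contended pool saturates no request.

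**Index Terms.** Multi-server job, online pricing, online scheduling, minimax regret.

## 1 Introduction

A multi-server job occupies several types of resources on several machines at once. More resources speed it up, but with diminishing returns and growing communication cost. Zhao et al. [1] modeled this tradeoff on a bipartite graph. In the notation of Sec. 2, their main theorem states that their algorithm OgaSched has regret at most $\mathcal H_{\mathcal G}\sqrt T$, where

$$
\mathcal H_{\mathcal G}^2=2\sum_{k,r}\bar a^kc_r^k\cdot\sum_{(l,r)\in\mathcal E}\Big(\max_k\beta_k^2+K\max_k(\varpi_r^k)^2\Big).\tag{1}
$$

Here $\bar a^k$ is the largest type-$k$ request and $\varpi_r^k$ bounds the slope of a utility. Three obstacles lie between (1) and the optimal regret.

- *The overhead couples the resources.* It is a nonsmooth maximum over resource types, and it enters the gradients.
- *Known methods use one structure at a time.* Entropic methods exploit scarce capacity [4], [5], while logarithmic-regret methods exploit curvature [6], [7]. Taking the better of their guarantees can still lose an unbounded factor (Sec. 4).
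- *Curvature arrives unevenly.* A slot's reward is flat in the allocations of absent jobs, and any number of job types may arrive together.

Our policy maintains one price for each resource on each instance. Prices never fall, and we charge the instability of the allocations to their increase. The contributions are as follows.

- We reduce the problem to independent single-pool problems without overhead (Proposition 1).
- We prove a regret bound for every horizon that uses capacity and curvature together. The same policy has a logarithmic bound with an explicit leading constant, which covers three of the four utility families in [1] (Theorem 1).
- We prove lower bounds for every horizon and for the leading constant (Theorem 2).

Sec. 2 gives the model. Sec. 3 presents the policy and its analysis. Sec. 4 compares the bounds, Sec. 5 discusses related works, and Sec. 6 concludes.

## 2 Bipartite Scheduling and Its Regret

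### 2.1 Ports and Pools

A bipartite graph $\mathcal G=(\mathcal L,\mathcal R,\mathcal E)$ joins job types, called *ports*, to computing instances. Instance $r$ has $c_r^k$ units of resource $k\in\{1,\dots,K\}$. Port $l$ accepts at most $a_l^k$ such units from each adjacent instance.

We call $j=(r,k)$ a *pool*, and put $c_j=c_r^k$ and $a_{l,j}=\min\{a_l^k,c_j\}$. The ports of the pool are the $d_j$ neighbors of $r$ with $a_{l,j}>0$. An allocation $y$ is feasible if

$$0\le y_{l,j}\le a_{l,j},\qquad \sum_l y_{l,j}\le c_j .$$

Let $A_j=\sum_la_{l,j}$. A pool is *contended* if $A_j>c_j$, which forces $d_j\ge2$. We write $\mathcal C$ for the set of contended pools.

### 2.2 Gain and Overhead

A job at port $l$ earns

$$g_l(y_l)=\sum_j f_{l,j}(y_{l,j})-\max_k\beta_k\sum_r y_{l,(r,k)},\qquad \beta_k\ge0 .$$

Each $f_{l,j}$ is nondecreasing, concave and continuously differentiable, with $f_{l,j}(0)=0$ and $f'_{l,j}(0)\le\varpi_j$, where $\varpi_j>0$. The *nice setup* of [1] is the case in which $f_{l,j}$ does not depend on $l$.

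### 2.3 Regret

The policy knows these data and the horizon $T$. In slot $t$ it chooses a feasible $y(t)$ and then observes the arrivals $x(t)\in\{0,1\}^{\mathcal L}$. Its regret is

$$R_T=\sup_{x(1),\dots,x(T)}\ \max_{y\text{ feasible}}\ \sum_{t=1}^T\sum_lx_l(t)\big[g_l(y_l)-g_l(y_l(t))\big].$$

For a randomized policy we take the expectation inside the supremum. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. We drop the index $j$ when working in one pool.

## 3 Online Pricing

### 3.1 Preliminaries

**Definition 1 (Saturation Rate).** A pool has saturation rate $\sigma\ge0$ if $(1+\sigma y)f_l'(y)$ is nonincreasing on $[0,a_l]$ for each of its ports. Its reference utility is

$$F(y)=\sigma^{-1}\ln(1+\sigma y),$$

with $F(y)=y$ when $\sigma=0$.

The rate $\sigma=0$ is always valid, so no generality is lost. For $\mu$-strongly concave utilities, $\sigma=\mu/\varpi$ is valid and satisfies $\sigma a_l\le1$.

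**Definition 2 (Contention Profile).** For a contended pool and real $t>0$, let

$$m=\min\{c,A-c\},\quad b_l=\min\{a_l,m\},\quad \rho_t=\frac1{\sigma\sqrt t},\quad B(t)=\sum_l\min\{b_l,\rho_t\},$$

where $\rho_t=\infty$ if $\sigma=0$. Define

$$J=\int_0^T\frac{\min\{m,B(t)\}}{\sqrt t}\,dt,\qquad \Lambda=\max\Big\{1,\ln\frac{B(T)}m\Big\},\qquad \Psi=J\sqrt{\min\{T,\Lambda\}} .$$

Number the ports so that $b_1\ge\dots\ge b_d$. Then

$$b_1\le m\le\sum_{l\ge2}b_l,\qquad \sum_lb_l\ge2m.\tag{2}$$

The first claim follows from $\sum_{l\ge2}a_l\ge A-c\ge m$. It implies the second if $b_1=m$. Otherwise $b=a$, and $A\ge2m$.

We now remove the overhead. A *reservation* $z$ selects in every pool a point of

$$P=\Big\{z:\ 0\le z_l\le a_l,\ \sum_lz_l=\min\{c,A\}\Big\}.$$

To *trim* a reservation, give each port a maximizer $y_l$ of $g_l$ over the box $\prod_j[0,z_{l,j}]$. The result is feasible.

The optimality conditions provide a subgradient $\kappa_l\ge0$ of the overhead at $y_l$ such that each $y_{l,j}$ maximizes $f_{l,j}(u)-\kappa_{l,j}u$ on $[0,z_{l,j}]$. With the quantities of slot $t$, define the *signal*

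$$\gamma_{l,j}(t)=\frac{x_l(t)}{\varpi_j}\,(1+\sigma_jz_{l,j})\big(f'_{l,j}(z_{l,j})-\kappa_{l,j}\big)_+\in[0,1].\tag{3}$$

**Proposition 1 (Decoupling).** *On every arrival sequence, trimming the reservations $z(t)$ has regret at most $\sum_{j\in\mathcal C}\varpi_j\mathrm{Reg}_j$, where*

$$\mathrm{Reg}_j=\max_{z^*\in P_j}\sum_t\sum_l\gamma_{l,j}(t)\big[F_j(z_l^*)-F_j(z_{l,j}(t))\big].$$

*Proof.* Fix a slot and a port, and put

$$G_j(v)=\max_{0\le u\le v}\{f_{l,j}(u)-\kappa_{l,j}u\}=\int_0^v(f'_{l,j}(u)-\kappa_{l,j})_+\,du.$$

The overhead is convex and positively homogeneous. It therefore dominates $\langle\kappa_l,\cdot\rangle$, with equality at $y_l$. Any feasible $y^*$ lies below some reservation $z^*$, so

$$g_l(y_l^*)-g_l(y_l)\le\sum_j\big[G_j(z^*_{l,j})-G_j(z_{l,j})\big].$$

By Definition 1 and $\kappa_{l,j}\ge0$, the ratio $G_j'/F_j'$ is nonincreasing. Hence

$$G_j(z^*_{l,j})-G_j(z_{l,j})\le\frac{G_j'(z_{l,j})}{F_j'(z_{l,j})}\big[F_j(z^*_{l,j})-F_j(z_{l,j})\big].$$

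Multiply by $x_l(t)$ and sum. An uncontended pool contributes zero because its set $P$ is a single point. ∎

### 3.2 The Pricing Policy

Fix a contended pool. We measure a reservation by its size or its shortfall, whichever has the smaller total. Put $s_l=z_l$ if $m=c$, and $s_l=a_l-z_l$ otherwise. In these coordinates,

$$P=\Big\{0\le s_l\le b_l,\ \sum_ls_l=m\Big\}.$$

Let $I_l$ be the interval of values $z_l$ for which $s_l\in[0,b_l]$.

Call the horizon *short* if $B(T)\ge2m$, and then set $\theta=\rho_T$. Otherwise call it *long*, and let $\theta>\rho_T$ be the least number with $\sum_l\min\{b_l,\theta\}=2m$. This number exists by (2). When $\sigma=0$, every horizon is short. Define

$$h_l=\min\{b_l,\theta\},\qquad w_l=\frac{m\,h_l}{\sum_{l'}h_{l'}},\qquad \eta=\sqrt{\Lambda/T}.$$

We have $w_l\le h_l/2$, with equality for long horizons.

Let $z^0\in P$ be the point $s=w$. Then $z_l^0\pm w_l\in I_l$, and in particular $z_l^0\ge w_l$. Regard $v_l=s_l+w_l$ as a function of $z_l$, and set

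$$\chi_l(z)=\int_{z_l^0}^z\frac{du}{\eta\, v_l(u)+\sigma\, v_l(u)^2}.$$

For $n,\lambda\ge0$, the *demand* $D_l(n,\lambda)$ is the solution $z\in I_l$ of

$$\lambda(1+\sigma z)+\chi_l(z)=n.\tag{4}$$

The left side is strictly increasing in $z$. If $n$ lies below or above its range, the demand is the left or right endpoint of $I_l$, respectively. Thus $D_l$ is continuous, nondecreasing in $n$, and nonincreasing in $\lambda$.

**Definition 3 (PriceSched).** Start with $n(1)=0$ in each contended pool. In slot $t$:

1. In each contended pool, find the least $\lambda_t\ge0$ with $\sum_lD_l(n_l(t),\lambda_t)\le c$, and reserve $z_l(t)=D_l(n_l(t),\lambda_t)$. In the other pools, reserve $z_l(t)=a_l$.
2. Trim the reservation and play the result.
3. Observe $x(t)$ and set $n(t+1)=n(t)+\gamma(t)$, using (3).

Step 1 consists of monotone scalar equations and runs in parallel over pools. Step 2 is a concave program over a box and runs in parallel over ports. We assume both are solved exactly.

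The reservations follow a regularized leader. Put

$$\Omega(z)=\sum_l\int_{z_l^0}^{z_l}\chi_l(u)F'(u)\,du,\qquad U_t(z)=\sum_ln_l(t)F(z_l)-\Omega(z).$$

**Proposition 2 (Monotone Prices).** *We have $0=\lambda_1\le\dots\le\lambda_{T+1}\le T$ and $z(1)=z^0$. Each $z(t)$ lies in $P$ and maximizes $U_t$ over $P$.*

*Proof.* Since $\chi_l(z_l^0)=0$, we have $D_l(n,0)\ge z_l^0$, and $D_l(n,\lambda)\le z_l^0$ whenever $\lambda\ge n$. So $\lambda_t\le\max_ln_l(t)\le T$, and $\sum_lz_l(t)=c$ by continuity. At $t=1$ this gives $\lambda_1=0$ and $z(1)=z^0$. The prices are monotone because $n(t)$ is.

The $l$-th partial derivative of $U_t(z)-\lambda_t\sum_lz_l$ is

$$F'(z_l)\big[n_l(t)-\chi_l(z_l)-\lambda_t(1+\sigma z_l)\big].$$

On $I_l$ it is positive to the left of $z_l(t)$ and negative to the right. Hence $z(t)$ maximizes this separable function on $\prod_lI_l$, and so it maximizes $U_t$ on $P$. ∎

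### 3.3 Regret Analysis

**Theorem 1 (Regret Upper Bound).** *For any overhead coefficients, PriceSched satisfies the following.*

*(i) For every $T\ge1$,*

$$R_T\le7\sum_{j\in\mathcal C}\varpi_j\Psi_j .$$

*(ii) If $\sigma_j>0$ for all $j\in\mathcal C$, then*

$$R_T\le\frac12\sum_{j\in\mathcal C}(d_j-1)\frac{\varpi_j}{\sigma_j}\,\ln T+\mathcal O(1),$$

*where $\mathcal O(1)$ depends on the cluster but not on $T$.*

*Proof.* By Proposition 1, it suffices to bound $\mathrm{Reg}$ in one pool. Let $z^*$ attain the maximum there. Write $u_l(t)=F(z_l(t))$ and $\Delta_t=U_{t+1}(z(t+1))-U_{t+1}(z(t))$. Since $U_1(z(1))=0$ and $U_{T+1}(z^*)\le U_{T+1}(z(T+1))$, telescoping gives

$$\mathrm{Reg}\le\Omega(z^*)+\sum_t\Delta_t.\tag{5}$$

As $z(t)$ maximizes $U_t$ and $\gamma_l(t)\in[0,1]$, we have $\Delta_t\le\sum_l(u_l(t+1)-u_l(t))_+$. Total upward movement equals total downward movement plus the net change. Therefore

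$$\mathrm{Reg}\le\sum_{t,l}\big(u_l(t)-u_l(t+1)\big)_++\Omega(z^*)+\sum_l\big(u_l(T+1)-u_l(1)\big).\tag{6}$$

*1) The downward movement.* Fix $t$. Let $n=n(t)$ if $m=c$, and $n=n(t+1)$ otherwise. In both cases,

$$z_l(t)\le D_l(n_l,\lambda_t),\qquad z_l(t+1)\ge D_l(n_l,\lambda_{t+1}).$$

For $\lambda\in[\lambda_t,\lambda_{t+1}]$, the total demand $\sum_lD_l(n_l,\lambda)$ is at most $c$ in the first case and at least $c$ in the second. Either way, these demands have $\sum_ls_l\le m$. Thus $\sum_lv_l\le2m$, and also $v_l\le2b_l$.

The demand is piecewise smooth in $\lambda$. Where it is not at an endpoint, differentiating (4) yields

$$-\partial_\lambda F(D_l)=\frac1{\sigma\lambda+\chi_l'(D_l)}\le\min\Big\{\eta v_l+\sigma v_l^2,\frac1{\sigma\lambda}\Big\}\le\Big(\eta+\frac1{\sqrt\lambda}\Big)\min\{v_l,\rho_\lambda\}.$$

For the last step, use the first entry of the minimum if $v_l\le\rho_\lambda$ and the second otherwise. Since $\lambda\le T$, we have $\eta+\lambda^{-1/2}\le2\sqrt{\Lambda/\lambda}$. Moreover, $\sum_l\min\{v_l,\rho_\lambda\}\le2\min\{m,B(\lambda)\}$. Hence

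$$\sum_l\big(u_l(t)-u_l(t+1)\big)_+\le4\sqrt\Lambda\int_{\lambda_t}^{\lambda_{t+1}}\frac{\min\{m,B(\lambda)\}}{\sqrt\lambda}\,d\lambda .$$

By Proposition 2, the first term of (6) is at most $4J\sqrt\Lambda$.

*2) The other two terms.* For any $z\in P$,

$$\Omega(z)\le\sum_l|s_l-w_l|\,|\chi_l(z_l)|,\qquad \sum_l\big(F(z_l)-F(z_l^0)\big)\le\sum_l\frac{|s_l-w_l|}{1+\sigma w_l}.\tag{7}$$

The first inequality uses $F'\le1$ and the monotonicity of $\chi_l$. The second uses concavity and $z_l^0\ge w_l$.

If $s_l\le2w_l$, then $|s_l-w_l|\le w_l$ and $|\chi_l(z_l)|\le1/(\eta+\sigma w_l)$. These ports contribute to each sum in (7) at most

$$\sum_l\frac{w_l}{T^{-1/2}+\sigma w_l}\le\sqrt T\min\{m,B(T)\}\le J/2.$$

The remaining ports have $s_l>2w_l$, and their values $s_l-w_l$ total at most $m$. There are two cases.

- *Short horizon.* Here $J=2m\sqrt T$. If $b_l>h_l$, then $h_l=\rho_T$. Splitting the integral at $2h_l$ gives
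$$|\chi_l(z_l)|\le\int_{2w_l}^{2b_l}\frac{dv}{\eta v+\sigma v^2}\le\frac1\eta\ln\frac{B(T)}m+\frac{\sqrt T}2\le\frac32\sqrt{T\Lambda}.$$
The contributions to the two sums are at most $\frac34J\sqrt\Lambda$ and $m\le J/2$.

- *Long horizon.* Here $b_l>2w_l=h_l$, so $2w_l=\theta$. Thus $|\chi_l(z_l)|\le1/(\sigma\theta)$ and $1/(1+\sigma w_l)\le2/(\sigma\theta)$. Since $B(t)\ge2m$ for $t\le(\sigma\theta)^{-2}<T$, we have $J\ge2m/(\sigma\theta)$. The contributions are at most $J/2$ and $J$.

Altogether, (6) is at most $7J\sqrt\Lambda$. If $\Lambda>T$, the horizon is short and $\Psi=2mT$. Each slot adds at most $\sum_l(z_l^*-z_l(t))_+\le m$ to $\mathrm{Reg}$, which covers this case. This proves (i).

*3) The leading constant.* Let $\sigma>0$. For large $T$ the horizon is long, and $w$ does not depend on $T$. Since $|\chi_l|\le1/(\sigma w_l)$, there is a constant $X\ge1$, independent of $T$, that bounds every $|\chi_l|$.

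Fix $t$, abbreviate $n_l=n_l(t)$, and put

$$\delta_l=\ln\frac{1+\sigma z_l(t+1)}{1+\sigma z_l(t)},\qquad M_l=\big(n_l-\chi_l(z_l(t))\big)_+ .$$

Then $|M_l-n_l|\le X$. If $n_l<\chi_l(z_l(t))$, the port is at the left endpoint of $I_l$ and $\delta_l\ge0$. Together with the monotonicity of $\chi_l$, this gives

$$\sigma\Delta_t\le\sum_l(M_l+\gamma_l(t))\,\delta_l .$$

By the definition of demand, $[M_l-\lambda_t(1+\sigma z_l(t))]\,[z_l(t+1)-z_l(t)]\le0$. Hence

$$\sum_lM_l(e^{\delta_l}-1)\le\sigma\lambda_t\sum_l\big(z_l(t+1)-z_l(t)\big)=0.\tag{8}$$

Let $\bar\gamma_l=\gamma_l(t)\mathbf 1\{n_l\ge2X\}$. Each port discards at most $2X+1$ signal over all slots, and $|\delta_l|\le\sigma a_l$. So replacing $\gamma$ by $\bar\gamma$ changes the bound on $\sum_t\Delta_t$ by $\mathcal O(1)$.

Write $M=\sum_lM_l$, $\Gamma=\sum_l\bar\gamma_l$ and $N=\sum_ln_l$. A port with $M_l=0$ has $\bar\gamma_l=0$ and can be omitted, as can a slot with $M=0$. Gibbs' inequality states that probability vectors $p,p'$ satisfy $\sum_lp_l\delta_l\le\mathrm{KL}(p\|p')+\ln\sum_lp'_le^{\delta_l}$. Apply it with $p\propto(M_l+\bar\gamma_l)_l$ and $p'\propto(M_l)_l$. By (8),

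$$
\begin{aligned}
\sum_l(M_l+\bar\gamma_l)\delta_l
&\le\sum_l(M_l+\bar\gamma_l)\ln\Big(1+\frac{\bar\gamma_l}{M_l}\Big)-(M+\Gamma)\ln\Big(1+\frac\Gamma M\Big)\\
&\le\sum_l\frac{\bar\gamma_l^2}{2M_l}-\frac{\Gamma^2}{2M}+\frac{\Gamma^3}{6M^2}\\
&\le\sum_{l:\,n_l\ge2X}\bar\gamma_l\Big[\frac1{2(n_l-X)}-\frac1{2(N+dX)}+\frac{d^2}{6(n_l-X)^2}\Big].
\end{aligned}
$$

The second line uses $x+\frac{x^2}2-\frac{x^3}6\le(1+x)\ln(1+x)\le x+\frac{x^2}2$ for $x\ge0$. The third uses $\Gamma^2\ge\sum_l\bar\gamma_l^2$, $M\ge M_l$, $\bar\gamma_l^2\le\bar\gamma_l$ and $\Gamma\le d$.

Now sum over $t$. Each $n_l$ grows in steps $\gamma_l(t)\le1$, so comparison with integrals gives

$$\sigma\sum_t\Delta_t\le\frac12\sum_l\ln\big(1+n_l(T+1)\big)-\frac12\ln\Big(1+\sum_ln_l(T+1)\Big)+\mathcal O(1).$$

The right side is at most $\frac{d-1}2\ln T+\mathcal O(1)$. Finally, $\Omega(z^*)\le2mX$ by (7), and (5) proves (ii). ∎

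### 3.4 Lower Bounds

**Theorem 2 (Regret Lower Bound).** *Fix any graph, requests, capacities and parameters $\varpi_j,\sigma_j$, and let all $\beta_k=0$. The following bounds hold for every policy, even a randomized one.*

*(i) If $\sigma_ja_{l,j}\le1$ for all $l,j$ and $f_{l,j}=\varpi_jF_j$, then for every $T$,*

$$R_T\gtrsim\max_{j\in\mathcal C}\varpi_j\Psi_j .$$

*(ii) If $\sigma_ja_{l,j}\le1$ for all $l,j$, then for every $T$ there are weights $\omega_{l,j}\in[\frac12,1]$, independent of the policy, such that the utilities $f_{l,j}=\omega_{l,j}\varpi_jF_j$ force*

$$R_T\gtrsim\frac1\nu\sum_{j\in\mathcal C}\varpi_j\Psi_j,\qquad \nu\le1+\log_2\ln(eT).$$

*The weights equal $1$ in every pool with $\sigma_j=0$ or with equal requests. Moreover, $\nu\le3$ in each of three cases: all $\sigma_j$ vanish; the contended pools share the same $d,c,\sigma$ and one request size; or the cluster is fixed and $T$ is large enough.*

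*(iii) If $f_{l,j}=\varpi_jF_j$, and every contended pool has $\sigma_j>0$ and $c_j<d_j\min_la_{l,j}$, then*

$$R_T\ge\frac12\sum_{j\in\mathcal C}(d_j-1)\frac{\varpi_j}{\sigma_j}\,\ln T-\mathcal O(1).$$

Each adversary below draws a rate vector $p$ and then generates i.i.d. slots with $\mathbb E[x(t)\mid p]=p$. Let $N_l=\sum_tx_l(t)$, and take $\omega\equiv1$ in (i) and (iii).

The reward is separable and increasing, so we may assume that the policy plays some $z(t)\in P$ in every pool. Let $z^p$ maximize $\sum_lp_l\omega_lF(z_l)$ on $P$. The pool's expected regret is $\varpi(\mathsf G+\mathsf E)$, where

$$\mathsf G=\mathbb E\max_{z\in P}\sum_lN_l\omega_l\big[F(z_l)-F(z_l^p)\big],\qquad
\mathsf E=\sum_t\mathbb E\sum_lp_l\omega_l\big[F(z_l^p)-F(z_l(t))\big].$$

The hindsight gain $\mathsf G$ and the estimation loss $\mathsf E$ are both nonnegative in every pool.

We split $\Psi$ in the same way. Put

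$$\Psi^\circ=\min\{m,B(T)\}\sqrt{T\min\{T,\Lambda\}}.$$

For $i\le d/2$, call the pair of ports $(2i-1,2i)$ *active* if $\sigma>0$ and $\ell_i:=\ln(\sigma h_{2i}\sqrt T)\ge1$. Active pairs occur only for long horizons.

**Proposition 3 (Splitting).** $\ \Psi\le32\,\Psi^\circ+8\sum_{i\text{ active}}\ell_i/\sigma$.

*Proof.* For a short horizon, $\Psi=2\Psi^\circ$. For a long one, $\Psi=J$. Define

$$\phi(h)=\int_0^T\frac{\min\{h,\rho_t\}}{\sqrt t}\,dt=2\sqrt T\min\{h,\rho_T\}+\frac2\sigma\big(\ln(\sigma h\sqrt T)\big)_+ .$$

The sum $\sum_l\min\{h_l,\rho_t\}$ equals $B(t)$ or $2m$, so $J\le\sum_l\phi(h_l)$. The map $b\mapsto\phi(\min\{b,\theta\})$ is nondecreasing and subadditive. By (2),

$$J\le2\sum_{l\ge2}\phi(h_l)\le4\sum_i\phi(h_{2i}).$$

Also $\phi(h_{2i})\le4\sqrt T\min\{b_{2i},\rho_T\}+(2\ell_i/\sigma)\mathbf 1\{\ell_i\ge1\}$. The claim follows from $B(T)\le2\min\{m,B(T)\}$. ∎

**Proposition 4 (Hindsight Gain).** *Let $\sigma a_l\le1$ for all $l$. Suppose the ports receive jobs independently with fixed rates $p_l\in[\frac14,\frac12]$, and $p_l\omega_lF'(z_l^0)$ does not depend on $l$. Then $\mathsf G\gtrsim\Psi^\circ$.*

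*Proof.* We may take $z^p=z^0$.

*1) Grouping.* Write $B=B(T)$ and $b_l'=\min\{b_l,\rho_T\}$. Let $q=1+\lfloor B/(2m)\rfloor$ for a short horizon, so that $2\le q\le B/m$. Let $q=2$ for a long one. In both cases $w_l\ge b_l'/(2q)$, and (2) gives $(q-1)b_1'\le B/2$.

Form groups of $q$ consecutive ports, ignoring the leftovers. Since $q\sum_ib'_{iq}\ge\sum_{l\ge q}b_l'\ge B/2$,

$$\sum_ib'_{iq}\ge\tfrac14\min\{m,B\}.\tag{9}$$

*2) The comparator.* Let $Z_l=\pm\omega_lF'(z_l^0)(N_l-Tp_l)$, with the sign of $dz_l/ds_l$, and let $\tau=1/128$. Start from $s=w$. In group $i$, subtract $\tau b'_{iq}/q$ from every $s_l$, and add $\tau b'_{iq}$ to a port with the largest $Z_l$.

The result lies in $P$. The changes within a group sum to zero, and their squares sum to at most $(\tau b'_{iq})^2$. Taylor's formula, with $F''\ge-\sigma$ and $T\sigma b'_{iq}\le\sqrt T$, gives

$$\mathsf G\ge\sum_i\tau b'_{iq}\Big(\mathbb E\max_{l\in\text{group }i}Z_l-\frac\tau2\sqrt T\Big).\tag{10}$$

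*3) The maximum.* Each increment of $Z_l$ is centered and takes two values of modulus at least $1/16$. By convexity, replacing it by a fair $\pm1/16$ variable cannot increase the expected maximum. It therefore suffices to study $q$ independent simple random walks of length $T$.

Split time into $k_0=\min\{T,\lfloor\log_2q\rfloor\}$ blocks of length at least $T/(2k_0)$. A sum of $n$ fair signs has expected modulus at least $\sqrt{n/2}$ [17]. So the expected moduli of one walk's block sums total at least $\sqrt{k_0T}/2$.

Give each zero block sum a fair sign, so that signs and moduli are independent. With probability at least $1-1/e$, some walk has only positive signs. Select the first such walk if there is one, and walk $1$ otherwise. Its expected endpoint is at least $(1-2/e)\sqrt{k_0T}/2\ge\sqrt{k_0T}/8$.

The bracket in (10) is thus at least $\sqrt{k_0T}/256$. Since $B/m<2q$, we have $k_0\ge\min\{T,\Lambda\}/3$. Now apply (9). ∎

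*Proof of Theorem 2.* Parts (i) and (ii) use two facts. First, if $0<\sigma a_l\le1$ and $p_l\ge\frac14$ for all $l$, the function maximized by $z^p$ is $\sigma/32$-strongly concave. Hence

$$\mathsf E\ge\frac\sigma{64}\sum_t\mathbb E\|z(t)-z^p\|^2.\tag{11}$$

Second, let $\Pi_\epsilon$ be the law with density $\epsilon^{-1}\cos^2(\pi\zeta/(2\epsilon))$ on $[-\epsilon,\epsilon]$, and draw $\zeta\sim\Pi_\epsilon$. Suppose that, given $\zeta$, the slots are i.i.d. with smooth positive probabilities and Fisher information at most $\mathcal I$. The van Trees inequality [15] states that any estimator $\hat\zeta_t$ based on $t-1$ slots has mean squared error at least $((t-1)\mathcal I+\pi^2/\epsilon^2)^{-1}$. Thus

$$\sum_{t=1}^T\mathbb E(\hat\zeta_t-\zeta)^2\ge\frac1{\mathcal I}\ln\Big(1+\frac{T\mathcal I\epsilon^2}{\pi^2}\Big).\tag{12}$$

We extract constants from the logarithm by $\ln(1+\alpha x)\ge\alpha\ln(1+x)$ for $\alpha\in[0,1]$.

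*1) Proof of (i).* Fix a pool. Send jobs only to its ports, independently across ports. The rates $p_l=(1+\sigma z_l^0)/4$ give $\mathsf G\gtrsim\Psi^\circ$ by Proposition 4.

A second adversary draws independent $\zeta_i\sim\Pi_{h_{2i}/2}$ for the active pairs. Add $\zeta_i$ to $z^0_{2i}$ and subtract it from $z^0_{2i-1}$, obtaining $z^\zeta\in P$. Set $p_l=(1+\sigma z_l^\zeta)/4\in[\frac14,\frac12]$. Then $z^p=z^\zeta$.

The information about $\zeta_i$ in one slot is at most $2(\sigma/4)^2/(3/16)\le\sigma^2$. Condition on the other parameters and apply (12) to the estimator $z_{2i}(t)-z^0_{2i}$. With (11), this gives $\mathsf E\gtrsim\sum_{i\text{ active}}\ell_i/\sigma$. By Proposition 3, one of the two adversaries proves (i).

*2) Proof of (ii).* In each contended pool set

$$\omega_l=\frac{1+\sigma z_l^0}{1+\sigma\max_{l'}z^0_{l'}},$$

and use weight $1$ elsewhere. Independent arrivals with $p\equiv\frac12$ give $\mathsf G\gtrsim\Psi^\circ$ in all contended pools at once.

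Classify the active pairs of all pools by $u=\lfloor\log_2\ell_i\rfloor$. Let $\nu$ be one plus the number of nonempty classes. The general bound on $\nu$ follows from $\ell_i\le\frac12\ln T$. In the three special cases there are no active pairs, all $\ell_i$ coincide, and all $\ell_i=\frac12\ln T+\mathcal O(1)$, respectively. So $\nu\le3$ in each.

Fix a nonempty class $u$ and put $\epsilon=e^{2^u}/(12\sqrt T)$. Every pair in this class has $\epsilon\le\sigma h_{2i}/12\le1/12$. Draw independent $\zeta_l\sim\Pi_\epsilon$ for all $l\in\mathcal L$, and use independent arrivals with rates $p_l=e^{\zeta_l}/3$.

Consider a pool containing a pair of this class. By the optimality conditions, $z_l^p$ is the solution of

$$\sigma\big[F(z)-F(z_l^0)\big]=\zeta_l-\xi,\tag{13}$$

clipped to $I_l$, where $\xi$ makes the coordinates sum to $c$. This sum is at least $c$ at $\xi=-\epsilon$ and at most $c$ at $\xi=\epsilon$, so we may take $|\xi|\le\epsilon$. The solution of (13) then satisfies

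$$|z-z_l^0|\le2(e^{2\epsilon}-1)/\sigma\le6\epsilon/\sigma\le h_{2i}/2.$$

Hence neither port of the pair is clipped.

Subtracting their two equations expresses $\zeta_{2i}$ through $\zeta_{2i-1}$ and $z^p$. Substitute $z(t)$ for $z^p$. Conditionally on the other parameters, this gives an estimator of $\zeta_{2i}$ with squared error at most

$$2\sigma^2\sum_{l\in\{2i-1,2i\}}\big(z_l(t)-z_l^p\big)^2.$$

The information per slot is $p_{2i}/(1-p_{2i})\le1$. By (11) and (12), the pair contributes $\gtrsim2^u/\sigma\gtrsim\ell_i/\sigma$ to $\mathsf E$. This holds simultaneously for all pairs in the class. Averaging over the $\nu$ adversaries and applying Proposition 3 proves (ii).

*3) Proof of (iii).* Draw the $p_l$ independently and uniformly from $\big[\frac{1-\epsilon}{2|\mathcal L|},\frac{1+\epsilon}{2|\mathcal L|}\big]$. Each slot contains at most one job, which is of type $l$ with probability $p_l$.

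Fix a contended pool and let $S$ be the total rate of its ports. For a small $\epsilon$ depending only on the cluster, the condition $c<d\min_la_l$ ensures that

$$1+\sigma z_l^p=(d+\sigma c)\,p_l/S.$$

Put $\hat p_l(t)=S(1+\sigma z_l(t))/(d+\sigma c)$. These numbers sum to $S$, and

$$\sigma\mathsf E=\sum_t\mathbb E\sum_lp_l\ln\frac{p_l}{\hat p_l(t)}.$$

Let $\Xi$ consist of $S$ and the rates outside the pool. Complete $\hat p(t)$ with the true probabilities of the other outcomes. After fixing the policy's random seed, this is a forecast depending only on $\Xi$ and the past. The display is its expected cumulative relative entropy, which the Bayes mixture minimizes. Hence

$$\sigma\mathsf E\ge I\big(p';x(1),\dots,x(T)\mid\Xi\big),$$

where $p'$ lists $d-1$ of the pool's rates.

The differential entropy of $p'$ given $\Xi$ is finite and independent of $T$. Since $\mathbb E(p_l-N_l/T)^2\le1/T$, the Gaussian maximum-entropy bound shows that its entropy given $\Xi$ and the arrivals is at most $\frac{d-1}2\ln(2\pi e/T)$. So $\sigma\mathsf E\ge\frac{d-1}2\ln T-\mathcal O(1)$. Summing over the pools proves (iii). ∎

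## 4 Comparison of the Bounds

### 4.1 General Utilities

We have $J\le2m\sqrt T$, and (2) gives $\Lambda\le\sum_lb_l/(2m)$. Thus $\Psi_j\le W_j:=\sqrt{2Tc_jd_j\bar a^k}$. By Cauchy–Schwarz, $\sum_j\varpi_jW_j\le\mathcal H_{\mathcal G}\sqrt T$.

The factor $7$ need not be paid in this comparison. Proposition 1 allows any learner in each pool. The pool problem has gradients of norm at most $\sqrt{d_j}$ and squared diameter at most $2\bar a^kc_j$, so gradient ascent [2] gives $\mathrm{Reg}_j\le W_j$. Choosing in advance the learner with the smaller bound in each pool yields

$$R_T\le\sum_{j\in\mathcal C}\varpi_j\min\{7\Psi_j,W_j\}\le\mathcal H_{\mathcal G}\sqrt T$$

for every nice setup and every horizon.

### 4.2 Curved Utilities

The three nonlinear families in [1] have the following parameters.

| Utility | $\varpi$ | $\sigma$ | Coefficient of $(d-1)\ln T$ in Theorem 1 |
|---|---|---|---|
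| $\alpha\ln(1+y)$ | $\alpha$ | $1$ | $\alpha/2$ |
| $\alpha^{-1}-(y+\alpha)^{-1}$ | $\alpha^{-2}$ | $2/\alpha$ | $1/(4\alpha)$ |
| $\alpha\sqrt{1+y}-\alpha$ | $\alpha/2$ | $1/(2+\bar a^k)$ | $\alpha(2+\bar a^k)/4$ |

The first family is exactly $\varpi F$. For it, under the equal-sharing condition of Theorem 2(iii), the minimax regret without overhead is $\frac12\sum_{j\in\mathcal C}(d_j-1)\alpha_j\ln T+\mathcal O(1)$.

For finite horizons, consider one pool with $d$ unit requests, capacity $1\le c\le d/2$, and utility $\ln(1+y)$. Its minimax regret without overhead has the order of

$$\Psi=\begin{cases}2c\sqrt{T\min\Big\{T,\max\big\{1,\ln\frac d{c\sqrt T}\big\}\Big\}},&T\le(d/c)^2,\\[6pt] d\,\big(2+\ln(Tc^2/d^2)\big),&T\ge(d/c)^2.\end{cases}\tag{14}$$

At $T=(d/c)^2$ this equals $2d$. At the same horizon, (1) gives order $d\sqrt{d/c}$. The entropic guarantee $c\sqrt{T\ln(d/c)}$ gives order $d\sqrt{\ln(d/c)}$, and the logarithmic guarantee $d\ln T$ gives order $d\ln(d/c)$.

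## 5 Related Works

Earlier regret bounds for this kind of problem fall into two groups.

The first group linearizes the reward. OgaSched [1] builds on online gradient methods [2] and their use in caching [3]. The symmetry between capacity and shortfall already appears in [3]. Entropic algorithms for subsets and capped simplices are analyzed in [4], [5]. For $\sigma=0$ and equal requests, $\Psi$ reduces to their familiar rate, which we do not claim as new.

The second group exploits curvature. Logarithmic regret is known for strongly convex and exp-concave losses [6] and for curved decision sets [7].

The closest precedent for (14) is due to Gerchinovitz and Yu [8], who found a transition of the same shape for square-loss regression on $\ell_1$-balls. Their optimal forecaster aggregates an exponentially large grid, and their lower bound loses logarithmic factors. Our problem has heterogeneous caps, simultaneous arrivals and a coupling penalty.

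The constant $(d-1)/2$ is classical in universal coding [9], [10], where one symbol arrives per round. Our proof of Theorem 2(iii) adapts the standard redundancy argument. Theorem 1(ii) shows that simultaneous arrivals, caps and overhead do not increase this constant.

Recently, Frongillo et al. [11] attained the minimax regret of every proper loss within a factor of order $\log T$ times the number of labels. Encoding our arrival vectors as labels would take $2^{|\mathcal L|}$ of them.

Several of our tools are borrowed. Inequality (5) is the be-the-leader argument [12]. Shifting an entropy and charging one direction of movement to a rising dual variable come from fractional paging [13]. The function $\chi_l$ is, up to a constant, the derivative of a shifted and scaled Bose–Einstein entropy. A different blend of entropy and the log-barrier appears in [14]. Bayesian lower bounds of order $\ln T$ for curved losses appear in [16].

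## 6 Conclusions

PriceSched replaces the bound $\mathcal H_{\mathcal G}\sqrt T$ by a sum of explicit pool terms that do not involve the communication overhead. When $\sigma_ja_{l,j}\le1$, each term is optimal at every horizon. Under the equal-sharing condition, the logarithmic leading constant is exact.

Two questions remain open. For heterogeneous clusters at intermediate horizons, our bounds differ by a factor $\mathcal O(\log\log T)$, and the lower bound uses job-dependent weights when a curved pool has unequal requests. We also have no matching finite-horizon lower bound when $\sigma_ja_{l,j}$ is large.
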